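\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cG}{\mathbb{G}}
\newcommand{\cJ}{\mathbb{J}}
\newcommand{\cK}{\mathbb{K}}
\newcommand{\cF}{\mathbb{F}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\COP}{COP}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\im}{Im}

\title{Extending Exact Convex Relaxations of Quadratically Constrained Quadratic Programs by Intersecting Constraints}
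\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kojima, Kim and Arima proved that an exact convex relaxation of a quadratically constrained quadratic program (QCQP) stays exact when finitely many non-intersecting quadratic inequalities are added, provided that the new relaxation has a KKT point. We extend their theorem to inequalities that intersect. Each added inequality removes an open set, called a hollow, from the feasible region. If the boundaries of the hollows lie in that region and no point belongs to more than $k$ hollows, then the new relaxation, when solvable, has an optimal solution of rank at most $R(k)\le c\sqrt{k}$. Here $R(1)=1$, $R(2)=2$, and the constant $c=2.5105\ldots$ is best possible. The number of constraints is arbitrary, and no KKT condition is needed. We also prove exactness in two cases with intersections: when they occur only above the optimal objective level, and when the variables are complex and no three hollows have a common point.
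\end{abstract}

\section{Introduction}

A quadratically constrained quadratic program (QCQP) can be written as a linear optimization problem over the rank-1 matrices in a closed convex cone $\cG$ of positive semidefinite matrices. Dropping the rank condition gives a convex relaxation. Depending on $\cG$, this may be a semidefinite programming (SDP), doubly nonnegative (DNN) or completely positive programming (CPP) relaxation. We call the relaxation \emph{solvable} if its optimal value is attained, and \emph{exact} if it is attained at a rank-1 matrix.

\medskip

Suppose that the relaxation is exact and that inequalities $x^TBx\ge0$ $(B\in\BC)$ are added. Each of them removes a \emph{hollow} $\{x:x^TBx<0\}$. Kojima, Kim and Arima \cite[Theorem 3.1]{KKA} showed that exactness is preserved if $\BC$ is finite, the new relaxation has a Karush--Kuhn--Tucker (KKT) point, and a non-intersecting quadratic constraint (NIQC) condition holds. The last condition says, roughly, that no point on the boundary of a hollow violates any constraint. Their theorem gives no conclusion once two hollows cross, even if all the others are disjoint, and even if the crossing is far from the optimum. This paper shows what remains true in those situations.

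\medskip

The closest earlier results fall into three groups.
\begin{description}
\item[(a)] \emph{Extension of a given QCQP.} Yang, Anstreicher and Burer \cite{YAB} added non-intersecting ellipsoidal hollows, and Joyce and Yang \cite{JY} added more general non-intersecting constraints. The theorem of \cite{KKA} treats a fixed objective and general cones. The later papers \cite{KKAsep,KKAloc} combine exact subproblems through separability or sparsity.
\item[(b)] \emph{Rank-one generated cones.} Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite{AKW} and Arima, Kim and Kojima \cite{AKK} gave pairwise conditions of NIQC type under which the constraints define a cone generated by rank-1 matrices. Infinitely many constraints are allowed in \cite{AKK}.
\item[(c)] \emph{Rank bounds.} By the results of Barvinok \cite{Bar} and Pataki \cite{Pat}, a solvable SDP with $m$ constraints has an optimal solution whose rank $r$ satisfies $r(r+1)/2\le m$. Intersections are unrestricted, but the bound grows with the number of given and added constraints.
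\end{description}

We connect (a) and (c) through the \emph{overlap number} $k$, the largest number of hollows that contain a common point. Our contributions are the following.
\begin{itemize}
\item The extended relaxation has an optimal solution of rank at most $R(k)\le\sqrt{2k/p}$, where $p=\Prob(g^2>1)=0.3173\ldots$ for a standard normal variable $g$ (Theorem~\ref{th:main}(i)). The bound is independent of the dimension, the cone $\cG$ and the number of hollows, which may be infinite. The case $k=1$ contains the theorem of \cite{KKA} and removes its KKT and finiteness assumptions.
\item The bound is optimal for $k=1$, for $k=2$, and asymptotically as $k\to\infty$, including the constant (Theorem~\ref{th:sharp}).
\item For exactness, the NIQC condition is needed only on the optimal sublevel set of the objective function (Theorem~\ref{th:main}(iii)). In complex variables, exactness also holds for $k=2$ (Theorem~\ref{th:complex}).
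\item A bound of the same order holds when the hollows also cross the constraints of the given QCQP (Theorem~\ref{th:cross}).
\end{itemize}

\subsection*{Outline of the paper}

Section~\ref{sec:prelim} introduces the conic form, the overlap number and the function $R$. Section~\ref{sec:main} states the main theorem, compares it with existing results, and proves it. Section~\ref{sec:constant} proves the measure estimate behind $R$ and the sharpness of the bound. Section~\ref{sec:ext} contains extensions and examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{KKA}. For $B\in\Sy^n$ and $\BC\subseteq\Sy^n$,
\begin{align*}
&\Sy^n,\ \Sy^n_+:\ \text{the symmetric and the positive semidefinite $n\times n$ matrices},\\
&\ip{A}{X},\ \|A\|:\ \text{the trace inner product and its norm},\\
&\Gamma^n_r=\{X\in\Sy^n_+:\rank X\le r\},\\
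&\cJ_0(B)=\{X\in\Sy^n_+:\ip{B}{X}=0\},\\
&\cJ_+(\BC)=\{X\in\Sy^n_+:\ip{B}{X}\ge0\ (B\in\BC)\},\qquad \cJ_+(B)=\cJ_+(\{B\}),\\
&m_r=r(r+1)/2-1:\ \text{the dimension of the space of traceless matrices in }\Sy^r.
\end{align*}
A convex subcone $\cF$ of a convex cone $\cK$ is a \emph{face} if $X,Y\in\cK$ and $X+Y\in\cF$ imply $X,Y\in\cF$. A nonzero $X\in\cK$ is \emph{extreme} in $\cK$ if $X\pm\Delta\in\cK$ implies $\Delta\in\R X$.

\subsection{The conic form}

Fix $Q,H\in\Sy^n$. For a closed cone $\cK\subseteq\Sy^n_+$, let $\COP(\cK)$ be the problem
\[
\eta(\cK)=\inf\{\ip{Q}{X}:X\in\cK,\ \ip{H}{X}=1\},
\]
with $\inf\emptyset=+\infty$. If $\cG\subseteq\Sy^n_+$ is a closed convex cone, then $\COP(\Gamma^n_1\cap\cG)$ is a conic-form QCQP and $\COP(\cG)$ is its convex relaxation. A standard-form QCQP in $u\in\R^{n-1}$ corresponds to $H=H^1=\diag(0,\ldots,0,1)$ and $x=(u,1)$. In that case we write $q(u,B)=x^TBx$.

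The next two lemmas are known.

\begin{lemma}[{\cite[Lemma 2.2]{YZ}, \cite[Proposition 3]{SZ}}]\label{le:dec}
If $X\in\cJ_0(B)$ has rank $r$, then $X=\sum_{i=1}^rx_ix_i^T$ with $x_i\in\range X$ and $x_i^TBx_i=0$ $(1\le i\le r)$.
\end{lemma}

\begin{lemma}\label{le:ext}
Let $\cK\subseteq\Sy^n_+$ be a closed convex cone with $\eta(\cK)>-\infty$. For every feasible solution $Z$ of $\COP(\cK)$, there is a feasible solution $X$ that is extreme in $\cK$ and satisfies $\ip{Q}{X}\le\ip{Q}{Z}$.
\end{lemma}

\begin{proof}
The feasible region is closed and convex and contains no line. Hence $Z$ is a convex combination of its extreme points plus a recession direction \cite[Theorem 18.5]{Roc}. The objective is nonnegative on that direction, so some extreme point $X$ satisfies $\ip{Q}{X}\le\ip{Q}{Z}$. Suppose that $X\pm\Delta\in\cK$, and let $h=\ip{H}{\Delta}$. The matrices
\[
X\pm\delta(\Delta-hX)=(1-\delta\mp\delta h)X+\delta(X\pm\Delta)
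\]
are feasible for small $\delta>0$. Therefore $\Delta=hX$.
\end{proof}

\subsection{The overlap number}

Let $L$ be a linear subspace of $\R^n$. We identify two members of $\BC$ if their quadratic forms on $L$ are positive multiples of each other. With this identification, define
\[
\omega(\BC,L)=\sup_{x\in L}\ \#\{B\in\BC:x^TBx<0\}.
\]
Hollows are open cones, and the vectors with $x_n\ne0$ are dense in $\R^n$. Thus $\omega(\BC,\R^n)$ is also the largest number of sets $\{u\in\R^{n-1}:q(u,B)<0\}$ with a common point. In computational geometry this number is called the ply of the family.

\subsection{The function $R(k)$}

For $r\ge2$, let $y$ be uniformly distributed on the unit sphere of $\R^r$, and put
\[
p_r=\Prob(y_1^2>1/r).
\]
Since $\sqrt r\,y_1$ converges in distribution to a standard normal variable, $p_r\to p$. The following auxiliary estimate is proved in Section~\ref{sec:measure}.

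\begin{lemma}\label{le:measure}
If $C\in\Sy^r$ is nonzero and traceless, then $\Prob(y^TCy<0)\ge p_r\ge p$.
\end{lemma}

We define
\[
R(1)=1,\qquad R(k)=\max\{r\ge2:\ p_rm_r\le k\}\quad(k\ge2).
\]
Since $m_r\ge r^2/2$ for $r\ge2$,
\begin{equation}\label{eq:R}
R(k)\le\sqrt{2k/p}<2.52\sqrt k .
\end{equation}
For $r=2,3,4,5$, the products $p_rm_r$ are $1$, $2.11\ldots$, $3.51\ldots$, $5.23\ldots$. For $r\ge6$ they are at least $20p>6$. Hence $R(1),\ldots,R(6)$ equal $1,2,3,4,4,5$.

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\cG\subseteq\Sy^n_+$ be a closed convex cone, $\BC$ an arbitrary subset of $\Sy^n$, $Q,H\in\Sy^n$, and $\cJ=\cG\cap\cJ_+(\BC)$. Let $k$ and $\rho$ be positive integers, and $\rho'=\max\{\rho,R(k)\}$.
\begin{description}
\item[(i)] Under conditions (D1), (D2), (D3) and (D4) below, $\COP(\cJ)$ has an optimal solution of rank at most $\rho'$. If $\eta(\cG)<\eta(\cJ)$, then (D1) can be omitted and $\rho'$ replaced by $R(k)$.
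\item[(ii)] Under (D2) and (D3), if $\eta(\cG)=\eta(\Gamma^n_\rho\cap\cG)$ and $\eta(\cJ)>-\infty$, then $\eta(\cJ)=\eta(\Gamma^n_{\rho'}\cap\cJ)$.
\item[(iii)] Under (D1), (D2-3)$'$ and (D4), $\COP(\cJ)$ has an optimal solution of rank at most $\rho$.
\end{description}
\end{theorem}

\begin{description}
\item[(D1)] If $\COP(\cG)$ is solvable, it has an optimal solution of rank at most $\rho$.
\item[(D2)] $\cG\cap\cJ_0(B)$ is a face of $\cJ_0(B)$ for every $B\in\BC$.
\item[(D3)] $\omega(\BC,L)\le k$ for some subspace $L$ containing the range of every $X\in\cJ$.
\item[(D4)] $\COP(\cJ)$ is solvable.
\item[(D2-3)$'$] For every $B\in\BC$, $Z\in\cG\cap\cJ_0(B)$ and $x\in\range Z$,
\[
x^TBx=0\ \text{ and }\ x^TQx\le\eta(\cJ)\,x^THx\quad\Longrightarrow\quad xx^T\in\cJ .
\]
\end{description}

The case of an exact given relaxation is $\rho=1$. By Lemma~\ref{le:dec}, (D2) holds if $xx^T\in\cG$ whenever $x^TBx=0$ for some $B\in\BC$. Geometrically, the boundaries of the hollows then lie in the given feasible region. One may always take $L=\R^n$ in (D3); a smaller $L$ can only reduce the overlap number. Assertion (ii) requires no optimal solution of either problem.

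Condition (D2-3)$'$ can be verified without knowing $\eta(\cJ)$. If $H\in\Sy^n_+$ and $t$ is the objective value of any feasible solution of $\COP(\cJ)$, it suffices that
\begin{equation}\label{eq:level}
B\in\BC,\quad x^TBx=0,\quad x^TQx\le t\,x^THx\quad\Longrightarrow\quad xx^T\in\cJ .
\end{equation}
Above the level $t$, the hollows may cross each other and the given constraints freely.

\begin{theorem}\label{th:sharp}
Let $R^*(k)$ be the smallest positive integer that can replace $R(k)$ in Theorem~\ref{th:main}(i) with $\rho=1$. Then $R^*(1)=1$, $R^*(2)=2$, and
\[
\lim_{k\to\infty}\frac{R^*(k)}{\sqrt k}=\sqrt{2/p}=2.5105\ldots .
\]
The lower bounds hold even for $\cG=\Sy^n_+$, $H=I$, finite $\BC$, and strictly feasible QCQPs.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:sharp}, respectively.

\subsection{Existing results related to Theorem~\ref{th:main}}

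In \cite[Theorem 3.1]{KKA}, $\BC$ is finite and $\cG$ is contained in a face $\cF$ of a closed convex cone $\cK\subseteq\Sy^n_+$. The conclusion is that $\COP(\cJ)$ is exact under the following conditions.
\begin{description}
\item[(C1)] Condition (D1) with $\rho=1$.
\item[(C2)] $\cJ_0(B)\subseteq\cK$ and $\cF\cap\cJ_0(B)\subseteq\cG$ for all $B\in\BC$.
\item[(C3)] $\cF\cap\cJ_0(B)\subseteq\cJ_+(B')$ for all distinct $B,B'\in\BC$.
\item[(C4)] $\COP(\cJ)$ has an optimal solution with KKT multipliers.
\end{description}
Deleting every $B\in\BC$ with $\cG\subseteq\cJ_+(B)$ does not change $\cJ$, and it preserves (C2) and (C3). The next proposition therefore shows that each of assertions (i) and (iii) contains that theorem.

\begin{proposition}\label{pr:compare}
Assume (C2), (C3), (D4), and $\cG\not\subseteq\cJ_+(B)$ for all $B\in\BC$. Then (D2), (D2-3)$'$, and (D3) with $k=1$ hold.
\end{proposition}

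\begin{proof}
By (C2), $\cG\cap\cJ_0(B)=\cF\cap\cJ_0(B)$. This is a face of $\cJ_0(B)$ because $\cJ_0(B)\subseteq\cK$, so (D2) holds. If $Z,W\in\cJ_0(B)$ and $\range W\subseteq\range Z$, then $Z-\delta W\in\cJ_0(B)$ for small $\delta>0$. Hence (D2) and (C3) give
\begin{equation}\label{eq:face}
Z\in\cG\cap\cJ_0(B),\quad W\in\cJ_0(B),\quad\range W\subseteq\range Z\quad\Longrightarrow\quad W\in\cJ .
\end{equation}
This implies (D2-3)$'$.

Let $X\in\cJ$ have maximum rank. Then $L=\range X$ contains the range of every member of $\cJ$. Given $B\in\BC$, take $Y\in\cG$ with $\ip{B}{Y}<0$. For some $\tau\ge0$, the matrix $X+\tau Y$ belongs to $\cG\cap\cJ_0(B)$, and its range contains $L$. By \eqref{eq:face}, every $W\in\cJ_0(B)$ with range in $L$ belongs to $\cJ$.

Now suppose that $x\in L$ lies in the hollows of $B$ and $B'$. Scale these matrices so that $x^TBx=x^TB'x=-1$, and order them so that $\tau=\ip{B}{X}\ge\ip{B'}{X}$. Then $W=X+\tau xx^T\in\cJ_0(B)$ has range $L$ and satisfies $\ip{B'}{W}\le0$. Let $\Delta\in\Sy^n$ have range in $L$ and satisfy $\ip{B}{\Delta}=0$. For small $\delta>0$, the matrices $W\pm\delta\Delta$ lie in $\cJ_0(B)$, and hence in $\cJ$. This forces $\ip{B'}{\Delta}=0$. Thus the form of $B'$ on $L$ is a multiple of that of $B$, and evaluation at $x$ shows that the factor is $1$. Therefore $\omega(\BC,L)\le1$.
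\end{proof}

Condition (D4) is strictly weaker than (C4). For example, minimizing $u$ subject to $-u^2\ge0$, with $\cG=\Sy^2_+$, satisfies (D1)--(D4) with $k=\rho=1$, but its relaxation has no KKT multipliers. For SDP relaxations with finitely many constraints and $H\in\Sy^n_+$, the first arXiv version of \cite{KKA} already stated the result under (D4). For $\cG=\Sy^n_+$, infinite non-intersecting families are treated in \cite{AKK}. The principal new cases of Theorem~\ref{th:main} are thus those in which constraints intersect.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We use the segment argument from the proof in \cite{KKA} and the perturbation argument behind the Barvinok--Pataki bound \cite{Bar,Pat}. The additional observation is that, in coordinates where an extreme matrix is the identity, every nonzero active constraint is traceless. Its hollow then covers a fixed fraction of the sphere, so many active constraints force a large overlap number.

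\begin{lemma}\label{le:count}
Let $r\ge2$, and let $C^1,\ldots,C^{m_r}$ be a basis of the traceless matrices in $\Sy^r$. If every $y\in\R^r$ satisfies $y^TC^jy<0$ for at most $k$ indices $j$, then $r\le R(k)$.
\end{lemma}

\begin{proof}
Averaging the number of such indices over the sphere gives $k\ge p_rm_r$ by Lemma~\ref{le:measure}. It remains to exclude $k=1$. If $r\ge3$, then $k\ge5p>1$. If $r=2$ and $y=(\cos\phi,\sin\phi)$, then $y^TC^1y$ and $y^TC^2y$ are independent linear functions of $(\cos2\phi,\sin2\phi)$. Both are negative for some $\phi$, so $k\ge2$.
\end{proof}

Define
\[
\cG^1=\co(\Gamma^n_1\cap\cG),\qquad\cJ^1=\cG^1\cap\cJ_+(\BC)\subseteq\cJ .
\]
The cone $\cG^1$ is closed, since it is generated by a compact set of matrices of trace $1$. Under (D2), Lemma~\ref{le:dec} gives
\begin{equation}\label{eq:G1}
\cG\cap\cJ_0(B)\subseteq\cG^1\qquad(B\in\BC).
\end{equation}

\begin{lemma}\label{le:segment}
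Under (D2), every segment from $X\in\cJ$ to $Y\in\cG\setminus\cJ$ meets $\cJ^1$.
\end{lemma}

\begin{proof}
Let $X_t=(1-t)X+tY$ and $\tau=\max\{t\in[0,1]:X_t\in\cJ\}<1$. For each $t\in(\tau,1]$, some $B\in\BC$ satisfies $\ip{B}{X_t}<0\le\ip{B}{X_\tau}$. By \eqref{eq:G1}, $X_s\in\cG^1$ for some $s\in[\tau,t)$. Letting $t\downarrow\tau$ gives $X_\tau\in\cG^1$.
\end{proof}

\begin{lemma}\label{le:rank}
Under (D2) and (D3), every extreme matrix of $\cJ^1$ has rank at most $R(k)$.
\end{lemma}

\begin{proof}
Write such a matrix as $X=PP^T$, where $P$ is $n\times r$ of rank $r$. The columns of $P$ lie in $L$. Let
\[
\CC=\{P^TBP/\|P^TBP\|:\ B\in\BC,\ P^TBP\ne O\},
\]
and let $\CC_0$ consist of the traceless members of $\CC$. Every member of $\CC$ has nonnegative trace. By (D3), at most $k$ members of $\CC$ are negative at any $y\in\R^r$.

There is an $\epsilon\in(0,1)$ such that every member of $\CC\setminus\CC_0$ has trace at least $\epsilon$. Otherwise a sequence of distinct members would converge to a traceless matrix $C$ of norm $1$. At a vector $y$ with $y^TCy<0$, infinitely many members would be negative, a contradiction. Consequently, if $\Delta\in\Sy^r$ is orthogonal to $\CC_0$ and $\|\Delta\|\le\epsilon$, then
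\[
X^\pm=P(I\pm\Delta)P^T\in\cJ_+(\BC).
\]

Suppose first that $\CC_0=\emptyset$. Write $X=\sum_ix_ix_i^T$ with $O\ne x_ix_i^T\in\cG$. Then $x_1=Py$ for some $y$. For $\Delta=\delta yy^T$ with small $\delta>0$, we obtain $X^\pm=X\pm\delta x_1x_1^T\in\cJ^1$. Since $X$ is extreme, $r=1$.

Suppose next that $\CC_0\ne\emptyset$, so that $r\ge2$. Let $B\in\BC$ give rise to a member of $\CC_0$. For every $\Delta$ as above, $X^\pm\in\cJ_0(B)$ and $X^++X^-=2X\in\cG\cap\cJ_0(B)$. By (D2) and \eqref{eq:G1}, $X^\pm\in\cJ^1$, and hence $\Delta\in\R I$. Thus $\CC_0$ spans the traceless matrices, and Lemma~\ref{le:count} gives $r\le R(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (D2), (D3) and $\eta(\cJ)>-\infty$. Apply Lemma~\ref{le:segment}, then Lemma~\ref{le:ext} with $\cK=\cJ^1$, and then Lemma~\ref{le:rank}. This gives the following property.
\begin{description}
\item[(P)] If $X$ is feasible for $\COP(\cJ)$ and $Y\notin\cJ$ is feasible for $\COP(\cG)$, then $\COP(\cJ)$ has a feasible solution of rank at most $R(k)$ with objective value at most $\max\{\ip{Q}{X},\ip{Q}{Y}\}$.
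\end{description}

(i) Let $X$ be optimal for $\COP(\cJ)$. We choose a feasible solution $Y$ of $\COP(\cG)$ with $\ip{Q}{Y}\le\eta(\cJ)$ as follows. If $\eta(\cG)<\eta(\cJ)$, take $Y$ with $\ip{Q}{Y}<\eta(\cJ)$; then $Y\notin\cJ$. Otherwise $X$ is optimal for $\COP(\cG)$, and (D1) provides an optimal $Y$ of rank at most $\rho$. If $Y\in\cJ$, then $Y$ is the required solution. If $Y\notin\cJ$, then (P) provides one.

(ii) We may assume that $\COP(\cJ)$ is feasible. Let $X$ be any feasible solution, and let $\epsilon>0$. There is a feasible solution $Y$ of $\COP(\cG)$ with $\rank Y\le\rho$ and $\ip{Q}{Y}\le\ip{Q}{X}+\epsilon$. Either $Y\in\cJ$ or (P) applies. In both cases $\eta(\Gamma^n_{\rho'}\cap\cJ)\le\ip{Q}{X}+\epsilon$, and the assertion follows.

(iii) Here (D2) and (D3) are not assumed. Choose $X$ and $Y$ as in (i); again we may suppose that $Y\notin\cJ$. Put $S=Q-\eta(\cJ)H$, so that $\ip{S}{X}=0$. For $W\in\cJ$ and small $\delta>0$, a positive multiple of $X+\delta W$ is feasible for $\COP(\cJ)$. Hence
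\begin{equation}\label{eq:S}
\ip{S}{W}\ge0\qquad(W\in\cJ).
\end{equation}
Take $B\in\BC$ with $\ip{B}{Y}<0$. The segment from $X$ to $Y$ contains a matrix $Z\in\cG\cap\cJ_0(B)$, which satisfies $\ip{H}{Z}=1$ and $\ip{S}{Z}\le0$. Decompose $Z=\sum_ix_ix_i^T$ by Lemma~\ref{le:dec}. If $x_i^TSx_i<0$ for some $i$, then $x_ix_i^T\in\cJ$ by (D2-3)$'$, contrary to \eqref{eq:S}. Thus $x_i^TSx_i=0$ for all $i$, and (D2-3)$'$ gives $x_ix_i^T\in\cJ$ for all $i$. Some $i$ satisfies $x_i^THx_i>0$, and $x_ix_i^T/(x_i^THx_i)$ is a rank-1 optimal solution.
\end{proof}

\section{The constant in the rank bound}\label{sec:constant}

\subsection{Proof of Lemma~\ref{le:measure}}\label{sec:measure}

The lower bound $3/100$ of He, Luo, Nie and Zhang \cite{HLNZ} for Gaussian quadratic forms would suffice for a rank bound of order $\sqrt k$. We need the value $p_r$ to match the lower bound in Theorem~\ref{th:sharp}. The proof moves a Fourier integral to the curve on which the characteristic function is real. This is the method of steepest descent, used in a similar way by Tang \cite{Tang} for sections of the simplex.

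Let $\alpha>0$, and let $\gamma_1,\ldots,\gamma_r$ be independent gamma variables with shape $\alpha$ and scale $1$. For nonzero $\lambda\in\R^r$ with $\sum_j\lambda_j=0$, put $\Phi(\lambda)=\Prob(\sum_j\lambda_j\gamma_j>0)$. With $N=r-1$, we show that
\begin{equation}\label{eq:gamma}
\Phi(\lambda)\ge\Phi(\lambda^*),\qquad\lambda^*=(1,-1/N,\ldots,-1/N).
\end{equation}
For $\alpha=1$, this is Gr\"unbaum's inequality \cite{Gru} for the simplex.

To deduce the lemma, take $\alpha=1/2$ and let $\lambda$ be the vector of eigenvalues of $-C$. The squared coordinates of $y$ in an orthonormal eigenbasis are jointly distributed as $\gamma_j/\sum_l\gamma_l$. Hence $\Phi(\lambda)=\Prob(y^TCy<0)$ and $\Phi(\lambda^*)=p_r$. Applying \eqref{eq:gamma} in dimension $r+1$ to $(\lambda^*,0)$ gives $p_r\ge p_{r+1}$, and so $p_r\ge p$.

\medskip\noindent
\emph{Step 1: the contour.} With the principal logarithm, let
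\[
F(s)=\sum_j\log(1-\lambda_js).
\]
This function is holomorphic near $0$ and in the upper half-plane $U$. On $U$,
\[
\im F'(s)=\sum_{\lambda_j\ne0}\im\frac1{s-1/\lambda_j}<0 .
\]
Thus, for fixed $v>0$, the function $\xi\mapsto\im F(\xi+iv)$ has a negative derivative. Its limits at $-\infty$ and $+\infty$ are $\pi\#\{j:\lambda_j<0\}>0$ and $-\pi\#\{j:\lambda_j>0\}<0$. It therefore has a unique zero $\xi(v)$, which is smooth in $v$.

Put $w(v)=F(\xi(v)+iv)\in\R$. Taking imaginary parts in $\xi'+i=w'/F'$ gives $w'>0$. Since $|1-\lambda_js|\ge|\lambda_j|\im s$, we have $w(v)\to\infty$ as $v\to\infty$. Since $F'(0)=0$ and $F''(0)<0$, we have $F'(-\delta)>0>F'(\delta)$ for small $\delta>0$. The expansion $\im F(\pm\delta+iv)=vF'(\pm\delta)+O(v^2)$ then gives $|\xi(v)|<\delta$ for small $v$. Hence $\xi(v)\to0$ and $w(v)\to0$ as $v\downarrow0$.

It follows that the points of $U$ where $F$ is real form a smooth curve $s(w)$, $0<w<\infty$, with $F(s(w))=w$. The curve starts at $0$, and $\im s(w)$ increases to $\infty$. Let $\theta(w)=\arg s(w)\in(0,\pi)$.

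\medskip\noindent
\emph{Step 2: an integral formula.} The variable $\sum_j\lambda_j\gamma_j$ has no atoms, and its characteristic function is $e^{-\alpha F(it)}$. The inversion formula of Gil-Pelaez \cite{GP} states that
\[
\Phi(\lambda)=\frac12+\frac1\pi\int_0^\infty\im e^{-\alpha F(it)}\,\frac{dt}t .
\]
Let $0<w_0<w_1$, and integrate $e^{-\alpha F(s)}\,ds/s$ from $i|s(w_0)|$ to $i|s(w_1)|$. By Cauchy's theorem in $U$, the path can be replaced by a circular arc about $0$ to $s(w_0)$, the curve up to $s(w_1)$, and a second circular arc about $0$.

The imaginary part of the integral over the first arc is $\theta(w_0)-\pi/2+o(1)$ as $w_0\to0$. The integral over the second arc tends to $0$ as $w_1\to\infty$, since $e^{-\alpha F}$ tends to $0$ uniformly at infinity. The imaginary part of the integral over the curve is
\[
\int_{w_0}^{w_1}e^{-\alpha w}\theta'(w)\,dw
=\Bigl[e^{-\alpha w}\theta(w)\Bigr]_{w_0}^{w_1}+\alpha\int_{w_0}^{w_1}e^{-\alpha w}\theta(w)\,dw .
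\]
Adding the three parts and passing to the limit, we obtain
\begin{equation}\label{eq:formula}
\Phi(\lambda)=\frac\alpha\pi\int_0^\infty e^{-\alpha w}\theta(w)\,dw .
\end{equation}
Let $F^*$, $s^*$ and $\theta^*$ correspond to $\lambda^*$. By \eqref{eq:formula}, it suffices to prove $\theta(w)\ge\theta^*(w)$ for all $w>0$.

\medskip\noindent
\emph{Step 3: $\theta^*$ is nonincreasing and at most $\pi/2$.} Put $v=\im s^*$ and $\phi=\arg(1+s^*/N)$. Since $F^*(s^*)$ is real, $\arg(1-s^*)=-N\phi$, and so $0<\phi<\pi/N$. We have $\cot\phi=N/v+\cot\theta^*$ and $\cot N\phi=1/v-\cot\theta^*$. Hence
\[
\cot\phi+\cot N\phi=r/v,\qquad\cot\phi-N\cot N\phi=r\cot\theta^* .
\]
By the first identity, $\phi$ increases with $v$, and hence with $w$. The left side of the second tends to $0$ as $\phi\downarrow0$. Its derivative $N^2/\sin^2N\phi-1/\sin^2\phi$ is nonnegative, because $0<\sin N\phi\le N\sin\phi$. Thus $\cot\theta^*$ is nonnegative and nondecreasing in $w$.

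\medskip\noindent
\emph{Step 4: comparison.} Fix $w$ and write $\theta=\theta(w)$. By Step 3, we may assume that $\theta<\pi/2$. Define
\[
D(t)=1-2t\cos\theta+t^2>0,\qquad f_0(t)=\int_0^t\frac{d\tau}{D(\tau)},\qquad f_1(t)=\int_0^t\frac{\tau\,d\tau}{D(\tau)} .
\]
Differentiation shows that $\log(1-te^{i\theta})=f_1(t)-e^{i\theta}f_0(t)$ for real $t$. Since $F(s(w))=w$, the numbers $t_j=\lambda_j|s(w)|$ satisfy
\begin{equation}\label{eq:sums}
\sum_jt_j=0,\qquad\sum_jf_0(t_j)=0,\qquad\sum_jf_1(t_j)=w .
\end{equation}

For $t\ne0$, let $\mu(t)=f_0(t)/t$, the mean of $1/D$ between $0$ and $t$. On $(-\infty,0]$, the function $1/D$ is increasing and at most $1$. Hence $f_0$ is convex there, and $\mu(-t)$ is at most $1$ and decreasing in $t>0$. Also $\mu(t)>1$ for $0<t<2\cos\theta$.

Let $T$ be the sum of the positive $t_j$. At most $N$ of the $t_j$ are negative. Pad them with zeros to $N$ numbers and apply Jensen's inequality to obtain
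\[
\sum_{t_j>0}t_j\mu(t_j)=-\sum_{t_j<0}f_0(t_j)\le-Nf_0(-T/N)=T\mu(-T/N).
\]
So some positive entry, say $t_1$, satisfies $\mu(t_1)\le\mu(-T/N)\le\mu(-t_1/N)$. Since $\mu(t)>\mu(-t/N)$ for small $t>0$, there is an $a\in(0,t_1]$ with $\mu(a)=\mu(-a/N)$. With $b=a/N$, this means $f_0(a)+Nf_0(-b)=0$. Therefore
\[
w^*:=F^*(ae^{i\theta})=f_1(a)+Nf_1(-b)
\]
is real. By Step 1, $w^*>0$ and $\theta^*(w^*)=\theta$.

Finally, $f=f_1+bf_0$ has derivative $(t+b)/D(t)$. It attains its minimum at $-b$ and increases on $[-b,\infty)$. By \eqref{eq:sums},
\[
w=\sum_jf(t_j)\ge f(a)+Nf(-b)=w^* .
\]
Step 3 now gives $\theta(w)=\theta^*(w^*)\ge\theta^*(w)$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}\label{sec:sharp}

The upper bounds follow from Theorem~\ref{th:main}(i) and \eqref{eq:R}. For the lower bounds, let $r\ge2$ and $m=m_r$. Suppose that $C^1,\ldots,C^m$ is a basis of the traceless matrices in $\Sy^r$, at most $k$ of which are negative at any point. Set
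\[
n=r+1,\qquad\cG=\Sy^n_+,\qquad H=I,\qquad B^j=\begin{pmatrix}C^j&0\\0&1\end{pmatrix},\qquad Q=e_ne_n^T+\sum_{j=1}^mB^j,
\]
where $e_n$ is the $n$th unit vector, and let $\BC=\{B^1,\ldots,B^m\}$. Since $\COP(\cG)$ is an eigenvalue problem, (D1) holds with $\rho=1$. Conditions (D2) and (D3) are clear, and $e_n$ satisfies all added inequalities strictly.

The objective is nonnegative on $\cJ$. It vanishes exactly when $X_{nn}=0$ and the leading $r\times r$ block of $X$ is orthogonal to every $C^j$. Thus $\diag(1/r,\ldots,1/r,0)$ is the unique optimal solution, and $R^*(k)\ge r$. Taking $r=2$ and any basis gives $R^*(2)=2$.

For large $r$, let $C^j=I-rv_jv_j^T$, where $v_1,\ldots,v_m$ are independent uniform unit vectors. For each fixed nonzero traceless $\Delta$, we have $\ip{\Delta}{C^j}=-rv_j^T\Delta v_j\ne0$ almost surely. By induction on $j$, the $C^j$ almost surely form a basis.

Choose a $(1/r)$-net of the unit sphere with at most $(1+2r)^r$ points. If $y$ is a unit vector and $z$ is a nearest net point, then $y^TC^jy<0$ implies
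\[
|v_j^Tz|>r^{-1/2}-r^{-1}.
\]
For fixed $z$, these $m$ events are independent, and their common probability $p'_r$ tends to $p$. By Hoeffding's inequality, more than $(p'_r+r^{-1/3})m$ of them occur with probability at most $\exp(-2mr^{-2/3})\le\exp(-r^{4/3})$. Since $(1+2r)^r\exp(-r^{4/3})\to0$, for every large $r$ there is a basis with at most $(p+o(1))r^2/2$ members negative at any point.

Given $\epsilon\in(0,1)$, take $r=\lfloor(1-\epsilon)\sqrt{2k/p}\rfloor$. For large $k$, the above number is at most $k$, and so $R^*(k)\ge r$. \qed

\section{Extensions and examples}\label{sec:ext}

\subsection{Hollows that cross the given constraints}

Condition (D2) can also be replaced by a counting condition. Only points on the boundaries of the hollows are counted, so the given constraints may intersect one another arbitrarily elsewhere.

\begin{theorem}\label{th:cross}
Let $\AC,\BC\subseteq\Sy^n$ be finite, and let $\cG=\cG^0\cap\cJ_+(\AC)$, where the closed convex cone $\cG^0\subseteq\Sy^n_+$ satisfies (D2) in place of $\cG$ (for example, $\cG^0=\Sy^n_+$). Let $L$ be a subspace containing the range of every member of $\cJ=\cG\cap\cJ_+(\BC)$, and let $\ell\ge0$ be an integer. Assume that
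\[
\#\{A\in\AC\cup\BC:x^TAx<0\}\le\ell\quad\text{whenever }x\in L,\ B\in\BC,\ x^TBx=0 .
\]
Then assertions (i) and (ii) of Theorem~\ref{th:main} hold without (D2) and (D3), with $R(k)$ replaced by $1$ if $\ell=0$, and by $\min\{2\ell,\lfloor1+11\sqrt\ell\rfloor\}$ if $\ell\ge1$.
\end{theorem}

\begin{proof}
It suffices to prove (P) with the new bound. Since $\BC$ is finite, every segment from $\cJ$ to $\cG\setminus\cJ$ meets $\cJ\cap\cJ_0(B)$ for some $B\in\BC$. By Lemma~\ref{le:ext}, we need only bound the rank $r$ of an extreme matrix $X=PP^T$ of this cone, where $P$ is $n\times r$. Assume that $r\ge2$, and put
\[
C^0=P^TBP,\qquad\CC_0=\{P^TAP:A\in\AC\cup\BC,\ \ip{A}{X}=0\}.
\]
Let $\Delta\in\Sy^r$ be small and orthogonal to $\CC_0$. Then $P(I\pm\Delta)P^T$ lie in $\cJ_0(B)\cap\cJ_+(\AC\cup\BC)$, and they lie in $\cG^0$ by the face property. Hence $\Delta\in\R I$, and $\CC_0$ spans the traceless matrices. By assumption, at most $\ell$ members of $\CC_0$ are negative at any $y$ with $y^TC^0y=0$.

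Choose $m_r-1$ members of $\CC_0$ that are linearly independent modulo $\R C^0$. Some matrix $\Delta$ orthogonal to $C^0$ has a negative inner product with each of them. For small $\delta>0$, Lemma~\ref{le:dec} gives $I+\delta\Delta=\sum_{i=1}^ry_iy_i^T$ with $y_i^TC^0y_i=0$. Each chosen member is negative at some $y_i$. Therefore
\[
r(r+1)/2-2\le\ell r,
\]
which implies $\ell\ge1$ and $r\le2\ell$.

For the second bound, multiply $P$ on the right by an orthogonal matrix so that $C^0$ is diagonal. Then $y^TC^0y=0$ for every $y\in\{-1,1\}^r$. At least $r(r-1)/2$ members $C$ of $\CC_0$ are not diagonal. For such a $C$ and uniform $y\in\{-1,1\}^r$, the variable $\zeta=y^TCy=2\sum_{i<j}C_{ij}y_iy_j$ has mean $0$ and variance $\sigma^2>0$. Every sum of this form satisfies $\Ex\zeta^4\le15\sigma^4$ \cite[Lemma 3.1]{Ver}. The standard moment argument, using $\Ex|\zeta|=2\Ex\max\{-\zeta,0\}$ and the H\"older and Cauchy--Schwarz inequalities, gives
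\[
\frac{\sigma^2}{15}\le\frac{\sigma^6}{\Ex\zeta^4}\le(\Ex|\zeta|)^2\le4\sigma^2\Prob(\zeta<0).
\]
Averaging over $y$ yields $r(r-1)/120\le\ell$, so $r\le1+11\sqrt\ell$.
\end{proof}

The instances of Section~\ref{sec:sharp} show that the order $\sqrt\ell$ is optimal. We do not claim that the constant $11$ is optimal.

\subsection{QCQPs in complex and matrix variables}

For QCQPs in $x\in\mathbb{C}^n$, replace $\Sy^n$ by the Hermitian matrices and transposes by conjugate transposes. Put $R_{\mathbb C}(1)=R_{\mathbb C}(2)=1$ and
\[
R_{\mathbb C}(k)=\max\{r\ge2:(r^2-1)(1-1/r)^{r-1}\le k\}\le\sqrt{ek+1}\qquad(k\ge3).
\]

\begin{theorem}\label{th:complex}
In the complex case, Theorem~\ref{th:main} holds with $R_{\mathbb C}$ in place of $R$. In particular, (D1)--(D4) with $\rho=1$ and $k=2$ imply that $\COP(\cJ)$ is exact. This implication fails for $k=3$.
\end{theorem}

\begin{proof}
Lemma~\ref{le:dec} holds for Hermitian matrices \cite{HZ}, so only Lemma~\ref{le:count} needs a change. The traceless Hermitian matrices have real dimension $r^2-1$. Inequality \eqref{eq:gamma} with $\alpha=1$ shows that each nonzero one is negative on at least the fraction $(1-1/r)^{r-1}\ge1/e$ of the complex unit sphere. Hence $k\ge(r^2-1)(1-1/r)^{r-1}$.

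It remains to exclude $k\le2$. If $r\ge3$, then $k\ge8/e>2$. If $r=2$, the matrices $yy^*-I/2$ with $\|y\|=1$ fill a sphere about $O$ in the three-dimensional space of traceless matrices. Three independent linear functions are simultaneously negative somewhere on this sphere, so $k\ge3$.

Finally, the construction of Section~\ref{sec:sharp} with $r=2$ and a basis of three matrices has a unique optimal solution of rank $2$.
\end{proof}

The rank bound also gives exactness for real problems in a matrix variable $V\in\R^{n\times d}$. Minimizing $\ip{Q}{VV^T}$ subject to $VV^T\in\cJ$ and $\ip{H}{VV^T}=1$ is the problem $\COP(\Gamma^n_d\cap\cJ)$. Assume (D1)--(D4) with $\rho=d$. By \eqref{eq:R}, its relaxation has an optimal solution of the form $VV^T$ whenever $k<p(d+1)^2/2$.

\subsection{Examples}

A convex QCQP satisfies (D1) with $\rho=1$: if $(u,1)$ is the last column of an optimal matrix, then $(u,1)(u,1)^T$ is also optimal. The same holds for convex Hermitian forms in complex variables.

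\begin{example}
Consider the convex QCQP of minimizing $u_1^2+u_2^2$ subject to $u_1\le4$. Add the constraints
\[
(u_1-2)^2+u_2^2\ge9,\qquad(u_1-2)^2+(u_2-3)^2\ge1 .
\]
The first circle crosses both the line $u_1=4$ and the second circle, so (C2) and (C3) fail. The feasible point $(-2,0)$ has objective value $t=4$. The disc $\|u\|\le2$ lies in the half-plane $u_1\le4$ and misses the closure of the second hollow. Moreover, $x=0$ is the only vector with $x_3=0$ and $x^TQx\le0$. Hence \eqref{eq:level} holds. The relaxation has compact sublevel sets, so it is solvable, and it is exact by Theorem~\ref{th:main}(iii).
\end{example}

\begin{example}
Take a convex QCQP with any number of constraints, and let $1/2<\delta\le1/\sqrt2$. Remove the open balls of radius $\delta$ centered at any finite or infinite set of integer points, where each ball lies in the feasible region. Neighboring balls cross, which violates (C3). Among any three integer points, two have coordinate sums of equal parity and are thus at distance at least $\sqrt2$. So (D2) and (D3) hold with $k=2$.

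If the extended SDP relaxation is solvable, it has an optimal solution of rank at most $2$. For the corresponding problem in $\mathbb C^{n-1}$, with centers in $(\mathbb Z+i\mathbb Z)^{n-1}$, a solvable relaxation is exact by Theorem~\ref{th:complex}.
\end{example}

\begin{example}
Let $\cG$ be the CPP cone or the DNN cone, and let $H=\mathbf 1\mathbf 1^T$. The given QCQP then minimizes $x^TQx$ over the standard simplex. Remove balls of the hyperplane $\mathbf 1^Tx=1$ that lie in the simplex, using the constraints
\[
\|x-(\mathbf 1^Tx)c_j\|^2-\delta_j^2(\mathbf 1^Tx)^2\ge0,
\]
where $c_j$ and $\delta_j$ are the centers and radii. Every zero of such a form is a multiple of a point of the simplex, so (D2) holds. Suppose that no point lies in more than $k$ of the open balls and that the extended relaxation is feasible. It is then solvable by compactness.

The CPP relaxation has an optimal solution of rank at most $R(k)$ for every $Q$, since the given CPP relaxation is always exact. The DNN relaxation has one if the given DNN relaxation is exact, or if the added constraints raise its optimal value.
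\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that the extension theorem of \cite{KKA} is the case $k=1$ of a rank bound that depends only on the overlap number $k$ of the added hollows. The worst-case rank is asymptotic to $\sqrt{2k/p}$. In real variables, exactness can fail at $k=2$, but it is preserved when all intersections lie above the optimal objective level. In complex variables it is preserved up to $k=2$ and can fail at $k=3$. The exact values of $R^*(k)$ for $k\ge3$ and the best constant in Theorem~\ref{th:cross} are not determined here.

\end{document}
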